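\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\Est}{Est}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bt}{\mathbf{t}}

\title{Classical sampling from typical Gibbs states without zero-freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a classical computer reproduce the outcome of measuring every qubit in the Gibbs state of a typical local Hamiltonian? Naghdi and Anschuetz recently gave a quasi-polynomial time sampler for the quantum $p$-spin model. Its correctness rests on the conjecture that all tilted partition functions of the model share a zero-free region of constant size, and it was not established at any constant temperature.

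We prove such a sampling theorem unconditionally. For every $p\geq2$ there is a constant temperature above which a classical algorithm samples the Gibbs state of the quantum $p$-spin model to any polynomially small total variation error $\epsilon$ in time $N^{O(\log(N/\epsilon))}$, with high probability over the couplings. The qubits may be measured in adaptively chosen bases. We also show that the zero-freeness conjecture is false: with high probability, some tilted partition function vanishes at distance $O(N^{-1/2})$ from the origin. Our algorithm stays at real temperature. It is a cavity recursion for imaginary-time correlators conditioned on the measurement record, and it needs to be accurate only on typical records.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum computer holding a Gibbs state can estimate local observables, and it can also measure all of the qubits. For worst-case local Hamiltonians, the second task gives a quantum advantage at constant temperature under complexity-theoretic assumptions~\cite{BCL24}. For typical mean-field Hamiltonians, the first task has recently turned out to be classically tractable in the central example of the Sachdev--Ye--Kitaev (SYK) model~\cite{Zlo26,SZ26}. Sampling is more demanding, because it requires control of the state after conditioning on an extensive number of outcomes.

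Naghdi and Anschuetz~\cite{NA26} studied sampling for the following ensemble.

\begin{defn}[Quantum $p$-spin model]
Fix $p\geq2$. Let $I$ range over the Pauli strings $\sigma_I$ of weight $p$ on $N$ qubits, and set
\[
H=\sum_IJ_I\sigma_I,\qquad J_I\sim\mathcal N(0,v)\ \text{i.i.d.},\qquad v^{-1}=3^p\binom{N-1}{p-1}.
\]
Exactly $1/v$ strings act on each site. We write $Z=\Tr e^{-\beta H}$.
\end{defn}

They used algorithmic stochastic localization to reduce sampling to the estimation of tilted means, uniformly over all tilts $y\in\mathbb R^N$, and estimated those means by Barvinok interpolation. Their main result is a sampler with running time $N^{O(\log(N/\epsilon))}$. It assumes that, with high probability, the functions
\begin{equation}\label{eq:tilted}
Z_y(\beta)=\Tr\bigl(e^{\sum_iy_i\sigma_i^Z}e^{-\beta H}\bigr),\qquad y\in\mathbb R^N,
\end{equation}
have no zeros in an $N$-independent complex neighborhood of an interval $[0,\beta^*]$. They conjectured that this holds for some $\beta^*>0$.

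We show that this hypothesis fails for every $\beta^*$, and that the conclusion is nevertheless true at all sufficiently high constant temperatures.

\subsection{Informal Presentation of Technical Results}

\subsubsection{Unconditional Sampling from the Quantum $p$-Spin Model}

\begin{theorem}[Gibbs sampling, informal version of Theorem~\ref{thm:main}]
For every $p\geq2$ there is $\beta_0>0$ with the following property. Let $\beta\leq\beta_0$ and let $\epsilon$ be any inverse polynomial in $N$. With high probability over $H$, a classical algorithm running in time $N^{O(\log(N/\epsilon))}$ samples within total variation distance $\epsilon$ of $\langle z|e^{-\beta H}|z\rangle/Z$. The same holds for any adaptive sequence of single-qubit measurements whose rule does not depend on $H$.
\end{theorem}

The threshold $\beta_0$ does not depend on the exponent of $\epsilon$. The main ingredient is an estimator for conditional means.

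\begin{theorem}[Mean estimation, informal version of Theorem~\ref{thm:est}]
For $\beta\leq\beta_0$, the mean of a spin given a typical outcome of any fixed product measurement can be estimated to constant or inverse-polynomial error $\rho$ in time $N^{O(\log(1/\rho))}$.
\end{theorem}

This includes the tilted means at the tilts that stochastic localization actually visits.

The estimator deletes the sites on which an observable acts and expands in the deleted couplings. These couplings are independent of the remaining system, so the errors of recursive calls add in mean square. Two difficulties come from noncommutativity. First, the normalization in the recursion could be small. We bound its reciprocal by a correlator on an imaginary-time contour that runs forward, backward and forward again, and the recursion closes on this contour. Second, conditioned correlators need not be bounded by one. We write them as expectations in states that average to the Gibbs state. Convexity then removes the conditioning and leaves a diagram count.

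\paragraph{Prior work on sampling and on mean-field models.}
Yin and Lucas~\cite{YL23} sample high-temperature Gibbs states of bounded-degree Hamiltonians one qubit at a time. Bakshi, Liu, Moitra and Tang~\cite{BLMT24} and Putterman, Zlokapa and Cotler~\cite{PZC26} sample product-state decompositions. The last result allows all-to-all interactions and runs in polynomial time for $\beta\lesssim1/(sp)$, where $s=\max_i\sum_{I\ni i}|J_I|$. In our model $s=\Theta(N^{(p-1)/2})$, so it applies only when $\beta$ vanishes with $N$. The mean-field algorithms of~\cite{BHL25,Zlo26,SZ26} work at constant temperature and compute partition functions and unconditioned expectations. In particular, Schmidhuber and Zlokapa~\cite{SZ26} develop a rigorous quantum cavity method, which they use to expand around the SYK saddle point. We know of no earlier unconditional sampler, even in quasi-polynomial time, for the quantum $p$-spin model at constant temperature.

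We borrow several ideas. Sampling from conditional marginals is the classical reduction of~\cite{JVV86}. The use of a planted law follows~\cite{AC08,AMS22}, and we return to the true law by an argument of Talagrand~\cite{Tal03}. Truncated cavity recursions were made algorithmic in~\cite{Wei06}, and our exponentially weighted induction is modeled on the Kirkwood--Salsburg equations~\cite{Rue69}. For rank-one measurements, our auxiliary states are White's minimally entangled typical thermal states~\cite{Whi09}. Our diagrams are built from Wick pairs, as in~\cite{Zlo26,NA26}.

\subsubsection{Failure of Uniform Zero-Freeness}

\begin{theorem}[Zeros near the origin, informal version of Theorem~\ref{thm:zeros}]
With high probability, there is a real tilt $y$ for which $Z_y$ has a zero of modulus $O(N^{-1/2})$.
\end{theorem}

The tilt aligns the other spins so that one spin feels a field of order $\sqrt N$. It depends on the couplings, so the theorem says nothing about a tilt fixed in advance. The general convergence theorem for stochastic localization in~\cite{NA26} is unaffected.

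\subsection{Discussion}

Our results rule out an exponential quantum advantage for this sampling task on a constant interval of inverse temperatures. They leave two questions open. Our $\beta_0$ is small, and we do not reach the glass transition, which is the range suggested on physical grounds in~\cite{NA26}. Our sampler is also still quasi-polynomial, because the recursion remembers up to $O(\log(N/\epsilon))$ deleted sites. A version of the resummation of~\cite{SZ26} that tolerates conditioning might remove this cost.

\paragraph{Conventions.}
Constants $c,C$ depend only on $p$. The phrase ``$N$ large'' and the rates in $o(\cdot)$ and $\omega(\cdot)$ may also depend on an accuracy exponent $a$. Running times count operations on real numbers, including comparisons, square roots and uniform random draws. Throughout Sections~\ref{sec:red} and~\ref{sec:cavity}, $0\leq\beta\leq\beta_0$, where $\beta_0=\beta_0(p)\leq1/4$ is sufficiently small. We identify a string with its support when speaking of intersections.

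\section{Sampling from Average-Case Mean Estimates}\label{sec:red}

An \emph{adaptive strategy} measures the $N$ qubits one at a time. It chooses the next unmeasured qubit and its basis as a function of the earlier outcomes. The strategy does not depend on $J$, and the sampler may query it. Let $\mu_J$ be the law of the outcomes on the state $e^{-\beta H}/Z$.

\begin{theorem}[Gibbs sampling the quantum $p$-spin model]\label{thm:main}
For every $p\geq2$ there are $\beta_0,C>0$ such that the following holds for every $a>0$ and all large $N$. Let $0\leq\beta\leq\beta_0$ and $N^{-a}\leq\epsilon\leq1/2$, and fix an adaptive strategy. There is a randomized classical algorithm that takes $J$ as input, runs in time $N^{C\log(N/\epsilon)}$, and has an output law $q_J$ satisfying
\[
\Pr_J\bigl[\TVD(\mu_J,q_J)>\epsilon\bigr]\leq\epsilon/N.
\]
\end{theorem}

We first describe the estimates that the sampler needs.

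\begin{defn}[Product measurements and the planted law]
A \emph{product measurement} is a family of nonzero operators $\Pi_z=\bigotimes_{i=1}^N\pi_{z,i}$, not depending on $J$, with $\pi_{z,i}\succeq0$ and $\sum_z\Pi_z=\mathbf 1$. The sum may be an integral. With $\gamma$ the Gaussian law of $J$, the \emph{planted law} is
\[
\PP(dJ,z)=\gamma(dJ)\,\frac{\Tr(\Pi_ze^{-\beta H})}{\E Z}.
\]
The \emph{conditional mean} of a single-qubit Pauli operator $P$ is
\[
m_P(z)=\frac{\Tr(\Pi_zPe^{-\beta H})}{\Tr(\Pi_ze^{-\beta H})}.
\]
\end{defn}

An unadorned $\E$ refers to $\gamma$. Under $\PP$, the couplings have density $\hat Z=Z/\E Z$ with respect to $\gamma$, and $z$ given $J$ follows the Born rule. As an example, take $\pi_{y,i}=(2\pi t)^{-1/2}\exp(-(y_i-t\sigma_i^Z)^2/2t)$. Given $J$, the outcome $y$ is then distributed as the stochastic localization tilt at time $t$, and $m_{\sigma_i^Z}(y)$ is the tilted mean of~\cite{NA26}.

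\begin{theorem}[Estimating conditional means]\label{thm:est}
Let $a>0$, let $N$ be large, and let $N^{-a}\leq\rho\leq1/2$. There is a randomized algorithm that, given $J$, $P$ and $(\pi_{z,i})_i$, returns $\hat m_P(z)$ in time $N^{C\log(1/\rho)}$. For every product measurement and every single-qubit Pauli operator $P$,
\[
\E_{\PP}|\hat m_P(z)-m_P(z)|^2\leq\rho^2,
\]
where the expectation includes the randomness of the algorithm.
\end{theorem}

We prove Theorem~\ref{thm:est} in Section~\ref{sec:cavity}. In this section we deduce Theorem~\ref{thm:main} from it.

\subsection{Comparing planted and typical couplings}

By Duhamel's formula, a $k$-th derivative of $e^{-\beta H}$ in the couplings is $(-\beta)^k$ times an average of products $e^{-\beta s_0H}\sigma e^{-\beta s_1H}\cdots\sigma'e^{-\beta s_kH}$ with $s_j\geq0$ and $\sum_js_j=1$. H\"older's inequality for Schatten norms therefore gives
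\begin{equation}\label{eq:holder}
\bigl\|\partial_{I_1}\cdots\partial_{I_k}e^{-\beta H}\bigr\|_1\leq\beta^kZ.
\end{equation}

\begin{lemma}[Lower tail of the partition function]\label{lem:tail}
For large $N$, $\Pr_J[\hat Z<1/N]\leq\exp(-\frac18\log^2(N/2))$.
\end{lemma}

\begin{proof}
The degree-$k$ Hermite component of $\hat Z$ has squared norm
\[
w_k=\frac{v^k}{k!}\sum_{I_1,\dots,I_k}\bigl(\E\,\partial_{I_1}\cdots\partial_{I_k}\hat Z\bigr)^2.
\]
Each summand is at most $\beta^{2k}$ by Eq.~\eqref{eq:holder}. Suppose some site lies in exactly one $I_r$. Conjugate $H$ by a Pauli operator on that site that anticommutes with $\sigma_{I_r}$. This changes the signs of some couplings, preserves $\gamma$ and $Z$, and reverses the sign of the derivative. Hence the summand vanishes.

A contributing tuple thus covers at most $pk/2$ sites. For $1\leq k\leq N/p$ there are at most $\binom N{\lfloor pk/2\rfloor}(3pk/2)^{pk}\leq(CkN)^{pk/2}$ such tuples, so
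\[
w_k\leq(C\beta^2)^k(k/N)^{(p/2-1)k}\leq(C\beta^2)^k.
\]
For $k>N/p$, there are $N/(pv)$ strings in all, so $w_k\leq(\beta^2N/p)^k/k!\leq(e\beta^2)^k$.

Take gradients and distances in the standard Gaussian variables $J/\sqrt v$. For small $\beta_0$,
\[
\operatorname{Var}\hat Z\leq\E\|\nabla\hat Z\|^2=\sum_kkw_k\leq\tfrac1{10}.
\]
By the Chebyshev and Markov inequalities, the set $D=\{\hat Z\geq\frac12,\ \|\nabla\hat Z\|\leq1\}$ has probability at least $1/2$. Since $\log\hat Z$ is convex, its tangent planes at points of $D$ give $\log\hat Z\geq-\log2-2\operatorname{dist}(\cdot,D)$. The Gaussian isoperimetric bound $\Pr[\operatorname{dist}(\cdot,D)>r]\leq e^{-r^2/2}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For each $n<N$, the first $n$ steps of the strategy form a product measurement with outcomes $z\in\{\pm1\}^n$. Its factors are rank-one projectors on the measured qubits and identities elsewhere. Suppose the strategy next measures qubit $i$ along the unit Bloch vector $r$. The probability of the outcome $+1$ is
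\[
\tfrac12\Bigl(1+\sum_{\alpha\in\{X,Y,Z\}}r_\alpha m_{\sigma_i^\alpha}(z)\Bigr).
\]
The sampler substitutes the estimates of Theorem~\ref{thm:est}, takes the real part, clips it to $[0,1]$, and draws the next outcome. It uses fresh randomness at each step.

Whichever $i$ and $r$ are chosen, the error in this probability is at most $\frac12\sum_P|\hat m_P(z)-m_P(z)|$, where $P$ runs over all $3N$ single-qubit Pauli operators. Couple the sampler to the true process until their first disagreement. This bounds $\TVD(\mu_J,q_J)$ by the sum of the $N$ one-step errors, each averaged over the true history. Hence
\[
\E\bigl[\hat Z\,\TVD(\mu_J,q_J)\bigr]\leq\tfrac32N^2\rho.
\]
Lemma~\ref{lem:tail} and Markov's inequality give
\[
\Pr_J[\TVD(\mu_J,q_J)>\epsilon]\leq e^{-\frac18\log^2(N/2)}+\frac{3N^3\rho}{2\epsilon}.
\]
Taking $\rho=\epsilon^2/(3N^4)$ gives the stated probability and running time.\qed

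\section{The cavity method and estimating conditional means}\label{sec:cavity}

Fix a product measurement. For $U\subseteq[N]$, let $H^U$ be the sum of the terms of $H$ that avoid $U$, regarded as an operator on all $N$ qubits. Define
\[
W^U(z)=\Tr(\Pi_ze^{-\beta H^U})>0,\qquad Z^U=\Tr e^{-\beta H^U},\qquad
\PP^U(dJ,z)=\gamma(dJ)\frac{W^U(z)}{\E Z^U}.
\]
We write $\E^U$ for expectation under $\PP^U$ and over any randomness of the algorithm. Under $\PP^U$, the couplings that meet $U$ are i.i.d.\ $\mathcal N(0,v)$ and are independent of $z$ and the other couplings.

\subsection{An exact recursion on a folded contour}

\begin{defn}[Words and correlators]
Let $\tau(t)$ equal $t$ on $[0,1]$, $2-t$ on $[1,2]$, and $t-2$ on $[2,3]$. A \emph{word} $w$ is a list of Pauli strings $P_1,\dots,P_n$ of any weight, placed at times $0\leq t_1<\dots<t_n\leq3$. Its support is the union of their supports. Put
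\[
T_w(H)=e^{-\beta\tau(t_1)H}P_1e^{-\beta(\tau(t_2)-\tau(t_1))H}P_2\cdots P_ne^{-\beta(1-\tau(t_n))H},
\]
with $T_\emptyset(H)=e^{-\beta H}$. If $\supp w$ avoids $U$, define $\langle w\rangle^U=\Tr(\Pi_zT_w(H^U))/W^U(z)$.
\end{defn}

Words with empty support have correlator $1$. The conditional mean $m_P$ is the correlator, at $U=\emptyset$, of the single letter $P$ at time $0$.

Now fix $U$ and a word $w$ whose support $A$ avoids $U$ and has size $k\geq1$. Put $U'=U\cup A$ and assume $|U'|\leq N/2$. Let $\mathcal B$ be the set of weight-$p$ strings that meet $A$ and avoid $U$. Then
\[
H^U=H^{U'}+\sum_{I\in\mathcal B}J_I\sigma_I,\qquad v|\mathcal B|\leq k.
\]
For $\bI\in\mathcal B^m$ and distinct times $\bt\in[0,3]^m$, let $u(\bI,\bt)$ be the word that places at time $t_r$ the string $\sigma_{I_r}$ with its factors on $A$ erased. Its support has size at most $(p-1)m$. Write
\[
c_\bt(\bI)=\langle u(\bI,\bt)\rangle^{U'},\qquad J_\bI=J_{I_1}\cdots J_{I_m}.
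\]
The recursion passes through three ratios:
\[
x_1=\frac{\Tr(\Pi_zT_w(H^U))}{W^{U'}},\qquad
x_2=\frac{W^U}{W^{U'}},\qquad
x_3=\frac{\Tr(\Pi_ze^{-\beta H^{U'}}e^{\beta H^U}e^{-\beta H^{U'}})}{W^{U'}}.
\]

\begin{lemma}[Cavity identity]\label{lem:cavity}
Define $g:\mathbb C^3\to\mathbb C$ by $g(x)=x_1\min\{|x_2|^{-1},|x_3|\}$. Then $\langle w\rangle^U=g(x)$. Moreover,
\begin{equation}\label{eq:dyson}
x_j=\sum_{m\geq0}\frac{(3\beta)^m}{m!}\,\E_\bt\sum_{\bI\in\mathcal B^m}J_\bI\,\alpha_j(\bI,\bt)\,c_\bt(\bI),\qquad j=1,2,3,
\end{equation}
where $\bt$ is uniform on $[0,3]^m$. The coefficients satisfy $|\alpha_j|\leq1$, do not depend on $J$, and are computed by multiplying $2\times2$ matrices.
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to
\[
W^{U'}=\Tr\bigl(\Pi_z^{1/2}e^{-\beta H^U/2}\cdot e^{\beta H^U/2}e^{-\beta H^{U'}}\Pi_z^{1/2}\bigr).
\]
This gives $x_2x_3\geq1$. Since $x_2>0$, we obtain $g(x)=x_1/x_2=\langle w\rangle^U$.

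Each factor $e^{-\beta(\tau(t')-\tau(t))H^U}$ is the ordered exponential of $-\beta\dot\tau(s)H^U$ over $s\in[t,t']$. Expand all these factors in their absolutely convergent Dyson series around $H^{U'}$. The order-$m$ term inserts $m$ strings from $\mathcal B$ into the word, with weight $\frac1{m!}\prod_r(-\beta\dot\tau(t_r)J_{I_r}\,dt_r)$. The operator $H^{U'}$ acts trivially on $A$, and $\Pi_z$ is a tensor product, so the trace over $A$ factors out. This proves Eq.~\eqref{eq:dyson} for $j=1$, with
\[
\alpha_1(\bI,\bt)=\prod_{r=1}^m(-\dot\tau(t_r))\prod_{i\in A}\frac{\Tr(\pi_{z,i}Q_i)}{\Tr\pi_{z,i}}.
\]
Here $Q_i$ is the time-ordered product of the Pauli factors at site $i$ from $w$ and from the insertions. It is unitary, so $|\alpha_1|\leq1$. For $\alpha_2$, omit $w$. In $x_3$ only the middle branch is perturbed, so $\alpha_3=\alpha_2\mathbf 1\{\bt\in[1,2]^m\}$.
\end{proof}

The purpose of $x_3$ is that $g$ has no singularity. For $r\geq0$, the function $s\mapsto\min\{1/s,r\}$ is $r^2$-Lipschitz on $[0,\infty)$. Writing $|\cdot|$ for the $\ell^1$ norm on $\mathbb C^3$, it follows that
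\begin{equation}\label{eq:lip}
|g(x)-g(x')|\leq(1+|x|+|x'|)^3\,|x-x'|.
\end{equation}

We next choose a norm in which to measure the coefficients of Eq.~\eqref{eq:dyson}. For a partial matching $\pi$ of $[m]$, let $s(\pi)$ be its number of unmatched points. Let $\nu_\pi$ be the uniform law on the tuples in $\mathcal B^m$ that are constant on each pair of $\pi$. Set
\[
\Theta_m=\sum_\pi\sqrt{s(\pi)!},\qquad
\nu_m=\frac1{\Theta_m}\sum_\pi\sqrt{s(\pi)!}\;\nu_\pi,\qquad
a_m=\frac{(18\beta\sqrt k)^m}{\sqrt{m!}}.
\]
For $f:\mathcal B^m\to\mathbb C$, let $\|f\|$ be its norm in $L^2(\nu_m)$. Let $\|\cdot\|_*$ be the $L^{10}$ norm over the Gaussians $(J_I)_{I\in\mathcal B}$ alone.

\begin{lemma}[Gaussian sums]\label{lem:chaos}
For every deterministic $f:\mathcal B^m\to\mathbb C$,
\[
\frac{(3\beta)^m}{m!}\Bigl\|\sum_\bI J_\bI f(\bI)\Bigr\|_*\leq a_m\|f\|.
\]
Moreover, $\sum_{m\geq0}a_my^m\leq2^k$ whenever $y\geq0$ and $18\beta y\leq1/2$.
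\end{lemma}

\begin{proof}
Wick's formula writes $J_\bI$ as a sum over partial matchings. Each pair $\{r,r'\}$ contributes $v\mathbf 1\{I_r=I_{r'}\}$, and the unmatched variables contribute their Wick product.

Fix $\pi$ with $s$ unmatched points. Its contribution to $\sum_\bI J_\bI f(\bI)$ lies in the $s$-th Wiener chaos. The coefficient tensor is $(v|\mathcal B|)^{(m-s)/2}$ times the average of $f$ over the paired indices. By Jensen's inequality, its $L^2$ norm is at most $\sqrt{s!}\,(v|\mathcal B|)^{m/2}\|f\|_{L^2(\nu_\pi)}$. Gaussian hypercontractivity states that $\|X\|_q\leq(q-1)^{s/2}\|X\|_2$ on the $s$-th chaos for $q\geq2$~\cite[Chapter~5]{Jan97}. Summing over $\pi$ and using Jensen's inequality again gives
\[
\Bigl\|\sum_\bI J_\bI f(\bI)\Bigr\|_*\leq(3\sqrt k)^m\Theta_m\|f\|.
\]
The first claim follows because
\[
\frac{\Theta_m}{m!}=\sum_r\frac1{2^rr!\sqrt{(m-2r)!}}\leq\frac1{\sqrt{m!}}\sum_r\binom m{2r}^{1/2}\leq\frac{2^m}{\sqrt{m!}}.
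\]
For the second, Cauchy--Schwarz gives $\sum_mb^m/\sqrt{m!}\leq\sqrt2\,e^{b^2}$, and $\sqrt2\,e^{k/4}\leq2^k$.
\end{proof}

The last ingredient says that conditioned correlators are bounded in this norm, apart from a negligible excess. We prove it in Section~\ref{sec:apriori}.

\begin{prop}[A priori bound]\label{prop:apriori}
Let $L=e^{4p}$. For every $a>0$ and all large $N$, uniformly in $U,A$ with $|U'|\leq N/2$, in $m\geq1$, and in distinct times $\bt\in[0,3]^m$,
\[
\Bigl(\E^{U'}\bigl(\|c_\bt\|-L^m\bigr)_+^{10}\Bigr)^{1/10}\leq N^{-a}L^m.
\]
\end{prop}

\subsection{The estimator and its error}

Let $B=\lceil\log_2(1/\rho)\rceil$. For each $1\leq m<b\leq B$, draw a set $\mathcal T_{b,m}$ of $4^B$ independent uniform points of $[0,3]^m$. These sets are independent of one another and are shared by all calls. For $f:\mathcal B^m\to\mathbb C$, let
\[
[f]=f\cdot\min\{1,L^m/\|f\|\}.
\]
This is the projection onto a ball in a Hilbert space, so it is $1$-Lipschitz.

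For $1\leq b\leq B$, the procedure $\Est(U,w,b)$ is as follows.
\begin{enumerate}
\item If $w$ has empty support, return $1$.
\item For $1\leq m<b$, $\bt\in\mathcal T_{b,m}$ and $\bI\in\mathcal B^m$, compute $\hat c_\bt(\bI)=\Est(U',u(\bI,\bt),b-m)$.
\item Form $\hat x$ from Eq.~\eqref{eq:dyson}. Keep the term $m=0$ exactly and drop the terms $m\geq b$. In the other terms, replace $c_\bt$ by $[\hat c_\bt]$ and $\E_\bt$ by the average over $\mathcal T_{b,m}$.
\item Return $g(\hat x)$.
\end{enumerate}
The output depends only on $z$, the couplings that avoid $U$, and the sets $\mathcal T_{b',m}$ with $b'\leq b$.

\begin{prop}[Error of the recursion]\label{prop:error}
Let $K=2^{21}$, let $N^{-a}\leq\rho\leq1/2$, and let $N$ be large. For every $U$, every word $w$ supported on $k$ sites outside $U$, and every $1\leq b\leq B$ with $|U|+k+pb\leq N/2$,
\[
\E^U\bigl|\Est(U,w,b)-\langle w\rangle^U\bigr|^2\leq K^{2k}4^{-b}.
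\]
\end{prop}

\begin{proof}
We use strong induction on $b$. There are no recursive calls when $b=1$, and every recursive call inherits the size condition. The case $k=0$ is exact, so let $k\geq1$. Choose $\beta_0\leq1/(72K^p)$. Since $L\leq K^p$, Lemma~\ref{lem:chaos} gives
\begin{equation}\label{eq:sum}
\sum_ma_m(2L)^m\leq\sum_ma_m(2K^p)^m\leq2^k.
\end{equation}

We first work under $\PP^{U'}$. The couplings in $\mathcal B$ are then Gaussian and independent of all the $\alpha_j$, $c_\bt$ and $\hat c_\bt$, so Lemma~\ref{lem:chaos} applies conditionally. Put
\[
\Lambda=\sum_{m\geq1}a_m\E_\bt\bigl(\|c_\bt\|-L^m\bigr)_+.
\]
Proposition~\ref{prop:apriori}, with exponent $a+1$, gives $(\E^{U'}\Lambda^{10})^{1/10}\leq2^{k-B}$. Lemma~\ref{lem:chaos} gives
\begin{equation}\label{eq:size}
\|x_j\|_*\leq2^k+\Lambda,\qquad\|\hat x_j\|_*\leq2^k.
\end{equation}

We pass from $x_j$ to $\hat x_j$ in four steps. In each step we bound the root mean square, under $\E^{U'}$, of the $\|\cdot\|_*$ norm of the change.
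\begin{enumerate}
\item Replace $c_\bt$ by $[c_\bt]$. The norm of the change is at most $\Lambda$, so this costs at most $2^{k-B}$.
\item Drop the terms $m\geq b$. This costs at most $\sum_{m\geq b}a_mL^m$.
\item Replace $\E_\bt$ by the sample average. The vectors $\alpha_j(\cdot,\bt)[c_\bt]\in L^2(\nu_m)$ have norm at most $L^m$, so their empirical mean has root mean square error at most $2^{-B}L^m$. This costs at most $2^{-B}\sum_ma_mL^m$.
\item Replace $[c_\bt]$ by $[\hat c_\bt]$. The points of $\mathcal T_{b,m}$ are independent of the randomness used at smaller budgets. Conditionally on them, the induction hypothesis gives $\E^{U'}\|\hat c_\bt-c_\bt\|^2\leq K^{2pm}4^{m-b}$. This costs at most $2^{-b}\sum_ma_m(2K^p)^m$.
\end{enumerate}
By Eq.~\eqref{eq:sum}, each cost is at most $2^{k-b}$. Thus $\Xi=\sum_{j=1}^3\|\hat x_j-x_j\|_*$ satisfies $\E^{U'}\Xi^2\leq144\cdot4^{k-b}$.

We now change the measure to $\PP^U$. Convexity of $\Tr\exp$ and Jensen's inequality give $\E Z^U\geq\E Z^{U'}$. Hence $d\PP^U/d\PP^{U'}\leq x_2$. By Eqs.~\eqref{eq:lip} and~\eqref{eq:size}, and H\"older's inequality in the couplings of $\mathcal B$,
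\begin{align*}
\E^U|g(\hat x)-g(x)|^2&\leq\E^{U'}\bigl[(1+|x|+|\hat x|)^7|\hat x-x|^2\bigr]\\
&\leq\E^{U'}\bigl[(7\cdot2^k+3\Lambda)^7\,\Xi^2\bigr].
\end{align*}
If $\Lambda\leq2^k$, the last integrand is at most $10^72^{7k}\Xi^2$. Otherwise it is at most $(10\Lambda)^9$, since $\Xi\leq6\cdot2^k+3\Lambda$. The expectation is therefore at most
\[
144\cdot10^7\,2^{9k}4^{-b}+10^9\,2^{9(k-B)}\leq2^{32+9k}4^{-b}\leq K^{2k}4^{-b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Run the procedure with $\rho/K$ in place of $\rho$, and return $\Est(\emptyset,w,B)$ for the word $w$ consisting of $P$ at time $0$. Proposition~\ref{prop:error} gives the error bound.

For the running time, store the value of each call so that it is evaluated only once. A call is specified by its budget, a set $U$ of at most $1+pB$ sites, at most $B$ strings of weight at most $p$, and one of at most $B^24^B$ time tuples. There are thus $N^{O(pB)}$ distinct calls. Given the values of its recursive calls, each takes $N^{O(pB)}$ operations, including the computation of $\nu_m$. Finally, $B=O(\log(1/\rho))$.
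\end{proof}

\subsection{Proof of Proposition~\ref{prop:apriori}}\label{sec:apriori}

In this subsection $H$, $Z$ and $W$ stand for $H^{U'}$, $Z^{U'}$ and $W^{U'}$. Put $\theta=4\beta\leq1$ and $s=pm$.

For a multiset $F$, write $|F|$ for its size and $F!$ for the product of the factorials of its multiplicities. If $F$ consists of strings, $J^F$ is the corresponding monomial. We call $F$ \emph{attached} to $S\subseteq[N]$ if each of its strings is joined to $S$ by a chain of overlapping strings of $F$.

\subsubsection{Removing the conditioning}

For a word $u$, define
\[
O_u=e^{\beta H/2}T_u(H)e^{\beta H/2},\qquad
\psi_z=\frac{e^{-\beta H/2}\Pi_ze^{-\beta H/2}}{W(z)}.
\]
Then $\psi_z$ is a density matrix, $\langle u\rangle^{U'}=\Tr(\psi_zO_u)$, and $\sum_zW(z)\psi_z=e^{-\beta H}$. The Taylor series of $O_u$ in the couplings has the form
\begin{equation}\label{eq:taylor}
O_u=\sum_{F\text{ attached to }\supp u}J^FO_{u,F},\qquad\|O_{u,F}\|_{\mathrm{op}}\leq\frac{\theta^{|F|}}{F!}.
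\end{equation}
The norm bound holds because $O_u$ is a product of unitaries and of exponentials $e^{\lambda H}$ with $\sum|\lambda|\leq4\beta$. To see that only attached $F$ occur, write
\[
O_u=\prod_re^{-\beta(\tau(t_r)-1/2)\operatorname{ad}_H}(P_r).
\]
A nested commutator with $P_r$ vanishes unless each new string meets $P_r$ or an earlier string.

For a class $\mathcal F$ of multisets, let $O_u^{\mathcal F}$ be the part of Eq.~\eqref{eq:taylor} with $F\in\mathcal F$. Its moments are bounded by the following diagrams.

\begin{defn}[Diagrams]
Fix $M\geq1$. A \emph{block} is a weight-$p$ string with a \emph{label}, which is either one index or an ordered pair of indices in $[2M]$. A \emph{diagram} $G$ is a multiset of blocks. For $r\in[2M]$, the multiset $F_r(G)$ contains the string of each block once for every occurrence of $r$ in its label.
\end{defn}

\begin{lemma}[Diagram bound]\label{lem:diagram}
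Let $u$ be a random word, independent of $(J,z)$, and let $S_1,\dots,S_M$ be independent copies of its support. Then
\[
\E^{U'}\Bigl(\E_u\bigl|\Tr(\psi_zO_u^{\mathcal F})\bigr|^2\Bigr)^M\leq\E_{S_1,\dots,S_M}\sum_G\frac{(\theta v)^{|G|}}{G!}.
\]
The sum is over diagrams for which every $F_r(G)$ belongs to $\mathcal F$ and is attached to $S_{\lceil r/2\rceil}$.
\end{lemma}

\begin{proof}
Let $Y=\E_u(O_u^{\mathcal F})^\dagger O_u^{\mathcal F}\succeq0$. This operator does not depend on $z$. Apply the Cauchy--Schwarz and Jensen inequalities in the state $\psi_z$. The left side is at most
\[
\E^{U'}\Tr(\psi_zY^M)=\frac{\E\Tr(e^{-\beta H}Y^M)}{\E Z}.
\]
Let $O$ be a deterministic operator and $f(J)=\Tr(e^{-\beta H}O)$. Compare Taylor coefficients in the Gaussian shift identity $\E[e^{\xi\cdot J}f(J)]=e^{v|\xi|_2^2/2}\,\E f(J+v\xi)$. Using Eq.~\eqref{eq:holder} and $\beta\leq1$, we get
\[
\frac{|\E[J^Ff(J)]|}{\E Z}\leq\|O\|_{\mathrm{op}}\,\eta(F),\qquad\text{where}\quad
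\sum_F\eta(F)\frac{\xi^F}{F!}=\exp\Bigl(v\sum_I(\xi_I+\xi_I^2)\Bigr).
\]
Now expand the $2M$ operators in $Y^M$ by Eq.~\eqref{eq:taylor}. The series is dominated by an exponential of $\sum_I|J_I|$, so it can be integrated term by term. The term indexed by $(F_1,\dots,F_{2M})$ contributes at most $\theta^{\sum_r|F_r|}\eta(\sum_rF_r)/\prod_rF_r!$. Substituting $\xi_I=\sum_{r=1}^{2M}\xi_{I,r}$ in the generating function shows that
\[
\frac{\eta(\sum_rF_r)}{\prod_rF_r!}=\sum_{G:\ F_r(G)=F_r\ \forall r}\frac{v^{|G|}}{G!}.
\]
The lemma follows because $\sum_r|F_r(G)|\geq|G|$ and $\theta\leq1$.
\end{proof}

\subsubsection{Moments of fixed order}

Let $\Delta=\log N/\sqrt{\log\log N}$. Call a multiset $F$ of strings \emph{regular} if $|F|\leq\log^2N$ and each site lies in at most $\Delta$ of its members, counted with multiplicity. Split $O_u$ into its regular and irregular parts, and split $c_\bt=c^{\mathrm{reg}}+c^{\mathrm{irr}}$ accordingly.

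\begin{lemma}\label{lem:fixed}
For every $m$, we have $\E^{U'}\|c_\bt\|^{20}\leq e^s$ and $\E^{U'}\|c^{\mathrm{irr}}\|^{10}\leq e^sN^{-\omega(1)}$.
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to treat one fixed word, with support $S$ of size at most $s$. Apply Lemma~\ref{lem:diagram} with $M=10$ or $M=5$. There are at most $420$ labels. Summing over them leaves a sum of $(420\theta v)^{|F|}/F!$ over multisets $F$ of strings attached to $S$.

Take an independent Poisson$(v)$ number of copies of each string, and let $\mathcal C$ be the largest sub-multiset attached to $S$. At most $(|S|+p|F|)/v$ strings meet $S$ or $F$. So for attached $F$,
\[
\Pr[\mathcal C=F]\geq\frac{v^{|F|}}{F!}e^{-|S|-p|F|}.
\]
If $420\theta e^{p+1}\leq1$, this gives
\begin{equation}\label{eq:poisson}
\frac{(420\theta v)^{|F|}}{F!}\leq e^{|S|}e^{-|F|}\Pr[\mathcal C=F].
\end{equation}
Summing over $F$ proves the first bound.

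In the second bound $F_1(G)$ is irregular, and each block contributes to it at most twice. Hence either $|F|\geq\frac12\log^2N$, or some site has degree at least $\Delta/2$ in $F$. Degrees in the Poisson multiset are Poisson$(1)$. By Eq.~\eqref{eq:poisson}, the sum is at most
\[
e^s\Bigl(e^{-\frac12\log^2N}+\frac N{\lceil\Delta/2\rceil!}\Bigr)=e^sN^{-\omega(1)}.\qedhere
\]
\end{proof}

\subsubsection{Moments of logarithmic order}

The preceding argument pays a factor of order $M^2$ for every block, so it cannot be used when $M$ grows. For the regular part, we show that most labels are determined, up to a bounded number of choices, by those of nearby blocks. This is what makes $\beta_0$ independent of $a$.

\begin{lemma}\label{lem:log}
Let $m\leq\log^2N$ and $M=\lceil10(a+1)\log N\rceil$. For large $N$, $\E^{U'}\|c^{\mathrm{reg}}\|^{2M}\leq e^{7Ms}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:diagram} to $u(\bI,\bt)$ with $\bI\sim\nu_m$.

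\paragraph{1. Reduction to connected diagrams.}
Each $S_j$ has at most $s$ elements, and its law is invariant under permutations of the sites outside $U'$. There are at least $N/2$ such sites, so $\Pr[T\subseteq S_j]\leq(2s/N)^{|T|}$ for every $T$.

For a given diagram $G$, take a union bound over the sets $T_j=S_j\cap\supp G$. Record each $i\in T_j$ by a \emph{mark}. This is a new kind of block, supported on the single site $i$ and labeled $(2j-1,2j)$. A marked diagram with $n$ strings and $\ell$ marks has weight $(\theta v)^n(2s/N)^\ell/G!$. This weight factors over connected components, where blocks are adjacent if they share a site. Every component has the following properties.
\begin{enumerate}
\item[(A)] If the label of a block contains $r$, then the block is joined to a mark by a chain of overlapping blocks whose labels all contain $r$.
\item[(B)] At each site, at most $\Delta$ string blocks have a label containing a given $r$.
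\item[(C)] $n\leq2M\log^2N$ and $1\leq\ell\leq Mpn$.
\end{enumerate}
The moment is therefore at most $e^\Sigma$, where $\Sigma$ is the total weight of connected marked diagrams satisfying (A)--(C).

If $\ell=1$, property (A) allows only the two indices of the mark, and hence only six labels. There are $MN$ choices for the mark. By Eq.~\eqref{eq:poisson} with $|S|=1$, these diagrams contribute at most $2eMs$. It remains to show that those with $\ell\geq2$ contribute $o(1)$.

\paragraph{2. The core of a diagram.}
Fix a connected diagram $\bar G$ with $\ell\geq2$ marks and with its labels erased. Regard repeated blocks as distinguishable. Form a graph $\Gamma$ whose nodes are the blocks, the sites they cover, and one further node $\star$. Join each block to its sites and each mark to $\star$. If there are $V$ sites, the cycle rank of $\Gamma$ is
\[
h=(p-1)n+\ell-V.
\]
Since $\Gamma-\star$ is connected, $h\geq\ell-1\geq1$. By (C), $h$ is at most polylogarithmic in $N$.

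Delete leaves repeatedly to obtain the \emph{core}. The core contains $\star$ and all the marks, because each lies on a cycle. Let $d(\cdot)$ denote degree in the core, so that $\sum(d-2)=2h-2$. The \emph{branch nodes} are $\star$ and the nodes with $d\geq3$. At most $2h$ of them differ from $\star$, and the core degrees of all branch nodes sum to at most $6h$.

Call a block \emph{free} if it is a branch node or is adjacent to one in the core. There are at most $8h$ free blocks, and all marks are free. Delete the free blocks and $\star$ from $\Gamma$. Each remaining component has one of two forms.
\begin{enumerate}
\item[(i)] It is a branch site $i$ with trees hanging from it. It then borders $d(i)$ free blocks.
\item[(ii)] It is a path of core nodes of core degree two with trees hanging from it, or a tree hanging from one free block. It then borders at most two free blocks.
\end{enumerate}

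\paragraph{3. Counting labels.}
Label the free blocks first, in at most $(8M^2)^{8h}$ ways. By (A), every index on any other block must occur on a free block bordering its component. In case (ii) this leaves at most four indices, and so at most $20$ labels for each block.

In case (i) it leaves at most $\kappa_i=\min\{2d(i),2M\}$ indices. Let $n_i$ be the number of non-free blocks containing $i$. Each has at most $2\kappa_i^2$ labels. By (B), there is no admissible labeling unless $n_i\leq\kappa_i\Delta$. Every other block of this component is separated from the marks by one of these $n_i$ blocks. By (A) it can use only the indices of that block, so it has at most six labels.

Put $\zeta=\log\log N$. The inequality $y^n\leq n!\,e^y$, with $y=\kappa_i^2/\zeta$, gives
\[
\kappa_i^{2n_i}\leq n_i!\,\zeta^{n_i}e^{\kappa_i^2/\zeta}
\leq n_i!\exp\bigl(2d(i)(\Delta\log\zeta+2M/\zeta)\bigr).
\]
Here $\Delta\log\zeta+2M/\zeta=o(\log N)$. Let $\deg(i)$ be the degree of site $i$ in $\Gamma$. We conclude that the number of admissible labelings of $\bar G$ is at most
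\begin{equation}\label{eq:labels}
20^n\,N^{o(1)h}\prod_i\deg(i)!.
\end{equation}
The sum of $1/G!$ over the labeled diagrams above $\bar G$ equals the number of labelings divided by $\bar G!$.

\paragraph{4. Counting unlabeled diagrams.}
We claim that, for fixed $n,\ell,h$,
\begin{equation}\label{eq:shapes}
\sum_{\bar G}\frac{\prod_i\deg(i)!}{\bar G!}\leq C^{n+\ell}(2h)^hN^{(p-1)n+\ell-h}.
\end{equation}
The numerator counts the ways to order the blocks at every site. Fix such orders, and order the sites of each block increasingly. Depth-first search from the smallest site gives a spanning tree of $\Gamma-\star$. Cut each of the at most $h$ remaining edges into two pendant edges. The result is a rooted plane tree with at most $2(pn+\ell)$ edges.

Record this tree, the position of the parent in the order at each node, the types of the nodes, and the Pauli letters. There are at most $C^{n+\ell}$ possibilities. Record also how the cut edges are paired, in at most $(2h)^h$ ways, and the names of the sites, in at most $N^V$ ways. The record determines $\bar G$, and it determines the orders up to the $\bar G!$ permutations of identical blocks. This proves Eq.~\eqref{eq:shapes}.

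Now combine Eqs.~\eqref{eq:labels} and~\eqref{eq:shapes} with the weight $(\theta v)^n(2s/N)^\ell$. We have $v\leq CN^{1-p}$ and $\ell\leq2h$, and both $s$ and $h$ are $N^{o(1)}$. The diagrams with $\ell\geq2$ therefore contribute at most
\[
\sum_{n\geq0}(C\theta)^n\sum_{h\geq1}2h\,N^{-(1-o(1))h}=o(1),
\]
provided $C\theta\leq1/2$. This constant $C$ depends only on $p$. Hence $\Sigma\leq2eMs+o(1)\leq7Ms$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
Note that $L^m=e^{4s}$. If $m>\log^2N$, use $(y-L^m)_+\leq y^2/L^m$ and Lemma~\ref{lem:fixed}. The left side of the proposition is at most $1$, and $1\leq N^{-a}L^m$ for large $N$.

If $m\leq\log^2N$, Lemma~\ref{lem:log} gives
\[
\E^{U'}\bigl(\|c^{\mathrm{reg}}\|-L^m\bigr)_+^{10}
\leq L^{10m}\,\E^{U'}\bigl(\|c^{\mathrm{reg}}\|/L^m\bigr)^{2M}
\leq L^{10m}e^{-Ms}\leq\bigl(N^{-a-1}L^m\bigr)^{10}.
\]
Since $(\|c_\bt\|-L^m)_+\leq(\|c^{\mathrm{reg}}\|-L^m)_++\|c^{\mathrm{irr}}\|$, the second bound of Lemma~\ref{lem:fixed} completes the proof.
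\end{proof}

\section{Zeros of the tilted partition function}

We finish by disproving the zero-freeness conjecture of~\cite[Section~3.2]{NA26}. In this section $\beta$ is complex, and $Z_y$ is as in Eq.~\eqref{eq:tilted}.

\begin{theorem}[Zeros near the origin]\label{thm:zeros}
Let $p\geq2$ and let $N$ be large. With probability at least $1-e^{-cN}$ over $J$, there are $y\in\mathbb R^N$ and $\beta\in\mathbb C$ such that $|\beta|\leq C/\sqrt N$ and $Z_y(\beta)=0$.
\end{theorem}

The proof uses the fact that zero-freeness forces a ratio of partition functions to omit values, an idea also used in~\cite{Reg23}. For $z\in\{\pm1\}^{\{2,\dots,N\}}$, the field on the first spin is
\[
\phi(z)=\sum_IJ_I\prod_{j\in\supp I\setminus\{1\}}z_j,
\]
where the sum is over the strings that contain site $1$ and consist only of $Z$ operators.

\begin{lemma}\label{lem:field}
If $Z_y$ has no zeros in the disk $|\beta|<r$ for any $y\in\mathbb R^N$, then $\max_z|\phi(z)|\leq2/r$.
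\end{lemma}

\begin{proof}
Fix $z$ and let $f_\pm(\beta)=\langle\pm1,z|e^{-\beta H}|\pm1,z\rangle$. Set $y_j=Tz_j$ for $j\geq2$. As $T\to\infty$, the function $Z_y/Z_y(0)$ converges locally uniformly to $\lambda f_++(1-\lambda)f_-$, where $\lambda=e^{y_1}/(2\cosh y_1)$. Allowing also $y_1\to\pm\infty$, we obtain every $\lambda\in[0,1]$. Each limit equals $1$ at the origin, so by Hurwitz's theorem it has no zeros in the disk.

Thus $f_+/f_-$ is holomorphic in the disk and omits $(-\infty,0]$. Its principal square root $R$ has positive real part, and $R(0)=1$. The Schwarz lemma, applied to $(R-1)/(R+1)$, gives $|R'(0)|\leq2/r$. Finally, $R'(0)=\frac12(f_+'(0)-f_-'(0))=-\phi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Split $\{2,\dots,N\}$ into sets $S$ and $S'$ whose sizes differ by at most one, and set $z_j=1$ on $S'$. Then $\phi$ is a multilinear polynomial of degree at most $p-1$ in $(z_j)_{j\in S}$. Its linear coefficients $b_j$ are independent centered Gaussians of variance $v\binom{|S'|}{p-2}=\Theta(1/N)$. Hence $\sum_j|b_j|\geq c\sqrt N$ with probability at least $1-e^{-cN}$.

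Substitute $z_j=t\operatorname{sgn}b_j$ for $j\in S$. This gives a polynomial in $t$ of degree at most $p-1$, whose derivative at $0$ is $\sum_j|b_j|$. By multilinearity, it is bounded on $[-1,1]$ by $\max_z|\phi(z)|$. Bernstein's inequality gives $\sum_j|b_j|\leq(p-1)\max_z|\phi(z)|$. Therefore $\max_z|\phi(z)|\geq c\sqrt N$, and Lemma~\ref{lem:field} gives the theorem.
\end{proof}

\end{document}
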